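# Strong Karush–Kuhn–Tucker conditions for multiobjective semi-infinite programming with lower semicontinuous or Sobolev tangentially convex objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong Karush–Kuhn–Tucker (KKT) conditions for multiobjective semi-infinite programs in $\mathbb R^n$ with tangentially convex data, without assuming Hadamard directional differentiability. At weakly efficient solutions, lower semicontinuity of the objectives near the solution suffices, under the same Abadie, Cottle and closedness hypotheses as in the known Hadamard case. At efficient solutions, the contingent cone must in general be replaced by a smaller cone. We determine this cone exactly for lower semicontinuous objectives and for continuous $W^{1,q}$ objectives, $1<q<\infty$. When the relevant cone of subgradients is closed, it yields the weakest regularity conditions valid for the whole class of objectives. As an application, suppose that the critical cone has dimension $\ell$ with $1\le\ell<n$, that its directions have second-order contact with the extended constraint sets, and that a closedness condition holds. Then the strong KKT conditions hold at efficient solutions for $q\ge 2n-\ell$, and this exponent is sharp.

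**Mathematics Subject Classification.** 90C29, 90C34, 90C46, 49J52.

**Keywords.** Multiobjective semi-infinite programming, strong KKT conditions, tangential subdifferential, regularity condition, Baire category, capacity.

## 1. Introduction

A multiobjective semi-infinite programming (MSIP) problem has finitely many objectives and an arbitrary family of inequality constraints. Its KKT conditions are called strong when every objective has a positive multiplier. For differentiable problems with finitely many constraints, Maeda [15] obtained them from regularity conditions involving the objectives as well as the constraints. His approach was carried over to directionally differentiable problems in [5], to Lipschitz MSIP in [12] and to convex MSIP in [6]. Weakest constraint qualifications go back to Gould and Tolle [7]. Their counterparts for smooth multiobjective problems are found in [8, 18], and minimal qualifications for constraints that are not $C^1$ in [10].

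The tangential subdifferential [17] needs only derivatives along rays, so it applies to non-Lipschitz functions. Tung [19] used it to prove strong KKT conditions for MSIP; see also [20]. His Abadie-type results (Propositions 3.4 and 3.10 of [19]) assume that the objectives are Hadamard directionally differentiable. His other results require a regularity condition on rays or generalized convexity (Propositions 3.5 and 3.14). Recent work on tangential subdifferentials [14, 16] assumes locally Lipschitz data, for which Hadamard and radial derivatives coincide. In scalar programming, Gâteaux derivatives suffice for the Fritz John rule with finitely many inequalities [1]. In the presence of equalities, the rules in [1, 11, 21] ask the objective to be Fréchet differentiable, Lipschitz or Hadamard differentiable.

In this paper we determine what remains true without the Hadamard assumption. All data are tangentially convex, and the main results are as follows.

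- For weakly efficient solutions, the strong KKT theorem of [19] holds for objectives that are lower semicontinuous (lsc) near the solution, with all its other hypotheses unchanged (Proposition 3.1(ii)).
- For efficient solutions, we introduce cones $T_0$ for lsc objectives and $T_q$ for continuous $W^{1,q}$ objectives. Proposition 3.3 proves the strong KKT conditions with these cones in the Abadie condition and with the side conditions of [19]. Proposition 3.10 of [19] is the case $q=\infty$.
- These cones cannot be enlarged. When the cone of subgradients is closed, they give necessary and sufficient conditions in the sense of Gould and Tolle (Proposition 4.5).
- For $q>n$, the new Abadie condition follows from contact of order $s>1$ along an $\ell$-dimensional critical cone as soon as $q\ge n-\ell+n/(s-1)$. For $1\le \ell<n$, the KKT conditions can fail below this exponent (Proposition 4.2 and Example 4.3).

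Several tools are classical. The category argument is Osgood's argument for pointwise convergent sequences, and $T_0$ is modelled on the derived sets behind the Zalcwasser rank [13]. The series defining $T_q$ is modelled on the Wiener criterion [9]. The passage from efficiency to scalar problems follows [15, 19], and the case $q=\infty$ of Lemma 2.7 adapts the distance penalty of [2]. We have not found the cones $T_q$, $q<\infty$, or the resulting multiplier rules in the literature.

Section 2 constructs the cones. Section 3 proves the strong KKT conditions. Section 4 gives sufficient conditions for the new regularity conditions and shows their optimality.

## 2. Preliminaries

We use the Euclidean norm on $\mathbb R^n$ and write $\Sigma$ for the unit sphere. For $S\subset\mathbb R^n$, $\operatorname{cone}S$ is the convex cone generated by $S\cup\{0\}$, and $S^-=\{d\mid\langle x,d\rangle\le0\ \ \forall x\in S\}$. For $J\subset\mathbb R$ we put $JS=\{\tau x\mid\tau\in J,\ x\in S\}$. For $\bar x\in S$, the contingent cone and the cone of weak feasible directions are

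$$T(S,\bar x)=\{d\mid\exists\tau_k\downarrow0,\ \exists d_k\to d,\ \bar x+\tau_kd_k\in S\},$$
$$F(S,\bar x)=\{d\mid\exists\tau_k\downarrow0,\ \bar x+\tau_kd\in S\}.$$

We use two facts on Sobolev functions [3, Chap. 4]. First, the maximum or minimum of two $W^{1,q}$ functions is in $W^{1,q}$, and its gradient equals almost everywhere one of the two gradients. Second, Morrey's inequality states that for $n<q<\infty$, a ball $B$ of radius $h$ and a continuous $v\in W^{1,q}(B)$,

$$|v(x)-v(y)|^q\le c(n,q)\,h^{q-n}\int_B\|\nabla v\|^q\qquad(x,y\in B).\tag{2.1}$$

**Definition 2.1** ([17]). A function $\varphi:\mathbb R^n\to\mathbb R$ is *tangentially convex* at $\bar x$ if $\varphi'(\bar x,d)=\lim_{\tau\downarrow0}(\varphi(\bar x+\tau d)-\varphi(\bar x))/\tau$ exists, is finite and is convex in $d$. Then $\varphi'(\bar x,\cdot)$ is the support function of a nonempty compact convex set, the *tangential subdifferential* $\partial^T\varphi(\bar x)$.

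**Definition 2.2.** Let $q\in\{0\}\cup(1,\infty]$. A real function is *$q$-regular* if, on some open ball around $\bar x$, it is

- lsc, when $q=0$;
- continuous and of class $W^{1,q}$, when $1<q<\infty$;
- Lipschitz, when $q=\infty$.

The class $\mathcal F_q$ consists of the functions $\varphi$, tangentially convex at $\bar x$, such that $\varphi(x)=\tilde\varphi(x)+o(\|x-\bar x\|)$ for some $q$-regular $\tilde\varphi$ with $\tilde\varphi(\bar x)=\varphi(\bar x)$.

**Remark 2.3.** (i) We have $\mathcal F_q\subset\mathcal F_{q'}$ for $q'\le q$. Nonnegative combinations and finite maxima of members of $\mathcal F_q$ vanishing at $\bar x$ belong to $\mathcal F_q$. Their directional derivatives are obtained by the same operations.

(ii) The class $\mathcal F_\infty$ consists exactly of the tangentially convex functions that are Hadamard directionally differentiable at $\bar x$. This is the requirement on the objectives in assumption (A1) of [19]. Indeed, by compactness of $\Sigma$, such a function equals $\varphi(\bar x)+\varphi'(\bar x,x-\bar x)+o(\|x-\bar x\|)$. The converse is immediate.

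**Definition 2.4.** Let $\bar x\in S$ and let $A\subset\Sigma$ be compact.

(i) $A$ is *$0$-detached* from $S$ if $S\cap(\bar x+(0,\varepsilon]A)=\emptyset$ for some $\varepsilon>0$.

(ii) Let $1<q<\infty$ and $R_r=\{x\mid r/2<\|x-\bar x\|<4r\}$. Call a continuous function $v\in W^{1,q}(\mathbb R^n)$ with values in $[0,1]$ *admissible for $(A,r)$* if $v=1$ on $\bar x+[r,2r]A$ and $v=0$ on $S\cup(\mathbb R^n\setminus R_r)$. Let $c_q(A,r)$ be the infimum of $\int\|\nabla v\|^q$ over these functions, with $\inf\emptyset=\infty$. The set $A$ is *$q$-detached* from $S$ if, for some $j_0$,

$$\sum_{j\ge j_0}2^{-jq}\,c_q(A,2^{-j})<\infty.\tag{2.2}$$

**Definition 2.5.** For $q<\infty$, the cone $T_q(S,\bar x)$ consists of $0$ and of all $d\neq0$ such that no neighborhood of $d/\|d\|$ in $\Sigma$ is covered by countably many $q$-detached sets. We put $T_\infty(S,\bar x)=T(S,\bar x)$.

Each $T_q(S,\bar x)$ is a closed cone. For $q<\infty$, the Lindelöf property shows that $\Sigma\setminus T_q(S,\bar x)$ is itself covered by countably many $q$-detached sets. In the next three proofs we take $\bar x=0$.

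**Lemma 2.6.** *If $\bar x$ is a local minimizer of $\varphi\in\mathcal F_q$ on $S$, then $\varphi'(\bar x,d)\ge0$ for all $d\in T_q(S,\bar x)$.*

*Proof.* For $q=\infty$ this follows from Remark 2.3(ii). Let $q<\infty$, assume $\varphi(0)=0$, and put $p=\varphi'(0,\cdot)$. Let $u_0\in\Sigma$ satisfy $p(u_0)<0$. Choose $\varepsilon\in(0,-p(u_0))$ and set $\psi=\tilde\varphi+\varepsilon\|\cdot\|$. On a small ball $U$ around $0$, the function $\psi$ has the regularity in Definition 2.2, and $\psi\ge0$ on $S\cap U$. For all $k$ so large that $[0,1/k]\Sigma\subset U$, put

$$A_k=\{u\in\Sigma\mid\psi(\tau u)\le-\tau/k\ \ \forall\tau\in(0,1/k]\}.$$

These sets are compact because $\psi$ is lsc. They cover the open neighborhood $\{u\in\Sigma\mid p(u)+\varepsilon<0\}$ of $u_0$. To obtain $u_0\notin T_q(S,0)$, it remains to show that each $A_k$ is $q$-detached.

For $q=0$ this holds because $\psi<0$ on $(0,1/k]A_k$. For $1<q<\infty$, let $4r\le1/k$. Let $\eta_r$ be a $(2/r)$-Lipschitz function with values in $[0,1]$, equal to $1$ on $[r,2r]\Sigma$ and to $0$ outside $R_r$. Then

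$$v=\min\{\eta_r,\ (k/r)\max\{-\psi,0\}\},$$

extended by zero, is admissible for $(A_k,r)$. Hence

$$r^qc_q(A_k,r)\le\int_{R_r}\big(2^q+k^q\|\nabla\psi\|^q\big).$$

A point lies in at most three of the shells $R_{2^{-j}}$, so (2.2) holds. □

**Lemma 2.7.** *Let $p:\mathbb R^n\to\mathbb R$ be sublinear and nonnegative on $T_q(S,\bar x)$. Then there is a $q$-regular $\varphi\in\mathcal F_q$ with $\varphi'(\bar x,\cdot)=p$ and $\varphi(x)>\varphi(\bar x)$ for all $x\in S\setminus\{\bar x\}$. If $q=0$ and $S$ is closed, $\varphi$ can be chosen continuous.*

*Proof.* Put $Z=T_q(S,0)$. We construct a function $w\ge0$, vanishing on $S$, such that $-w$ is $q$-regular and

$$\liminf_{\tau\downarrow0}w(\tau u)/\tau\ge\operatorname{dist}(u,Z)\qquad(u\in\Sigma).\tag{2.3}$$

For $q=\infty$, take $w=\operatorname{dist}(\cdot,S)$. Then (2.3) follows from the definition of the contingent cone. For $q<\infty$, cover $\Sigma\setminus Z$ by $q$-detached sets $A_1,A_2,\dots$. Since $\operatorname{dist}(u,Z)\le1$, it suffices to achieve $w(\tau u)\ge\tau$ for each $u\in A_k$ and all small $\tau$.

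Let $q=0$. Choose $\varepsilon_k\le1/k$ such that $(0,\varepsilon_k]A_k$ misses $S$. The set $E=\{0\}\cup\bigcup_k(0,\varepsilon_k]A_k$ is closed, and $E\cap S=\{0\}$. Put $w(x)=\|x\|$ on $E$ and $w=0$ elsewhere. Then $-w$ is lsc. If $S$ is closed, use instead the continuous function

$$w(x)=\frac{\|x\|\operatorname{dist}(x,S)}{\operatorname{dist}(x,S)+\operatorname{dist}(x,E)},\qquad w(0)=0.$$

Let $1<q<\infty$. By (2.2) there are $j_k\ge k$ and functions $v_{kj}$, admissible for $(A_k,2^{-j})$, with

$$\sum_{j\ge j_k}2^{-jq}\int\|\nabla v_{kj}\|^q\le2^{-k}.$$

Put $w=\sup\{2^{1-j}v_{kj}\mid k\ge1,\ j\ge j_k\}$. Let $w_J$ be the maximum over the finitely many pairs with $j\le J$. Then $0\le w-w_J\le2^{-J}$ and $\int\|\nabla w_J\|^q\le2^q$, and all supports lie in a fixed ball. Hence $w$ is continuous and, by weak compactness, belongs to $W^{1,q}$. It vanishes on $S$. If $u\in A_k$, $j\ge j_k$ and $2^{-j}\le\tau\le2^{1-j}$, then $w(\tau u)\ge2^{1-j}\ge\tau$.

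Finally, let $M$ be a Lipschitz constant of $p$, so that $p\ge-M\operatorname{dist}(\cdot,Z)$. Define

$$\varphi=\max\{p,-Mw\}+\|\cdot\|^2 .$$

This function is $q$-regular, $\varphi(0)=0$, and $\varphi(x)\ge\|x\|^2$ on $S$. By (2.3), $\limsup_{\tau\downarrow0}(-Mw(\tau u)/\tau)\le p(u)$. Thus $\varphi(\tau u)/\tau\to p(u)$. □

If $u\in\Sigma\setminus T_q(S,\bar x)$, there is $c\in(0,1)$ such that $p=c\|\cdot\|-\langle u,\cdot\rangle$ is nonnegative on $T_q(S,\bar x)$. Lemma 2.7 then gives a function

$$\varphi\in\mathcal F_q\ \text{ with a strict minimum on $S$ at $\bar x$ and }\ \varphi'(\bar x,u)<0.\tag{2.4}$$

So $T_q(S,\bar x)$ is the largest set for which Lemma 2.6 holds. In particular, $T_{q'}(S,\bar x)\subset T_q(S,\bar x)$ for $q'\le q$.

**Lemma 2.8.** *$T_0(S,\bar x)$ is the largest closed cone $Z$ satisfying*

$$Z\subset T(S\cap(\bar x+Z),\bar x).\tag{2.5}$$

*In particular, it contains $\operatorname{cl}F(S,\bar x)$ and $\operatorname{cl}\operatorname{int}T(S,\bar x)$.*

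*Proof.* Let $Z$ satisfy (2.5). Suppose that an open neighborhood $V$ of some $u\in Z\cap\Sigma$ is covered by countably many $0$-detached sets. By Baire's theorem in the locally compact space $Z\cap V$, one of these sets, say $A$, contains a nonempty relatively open subset $V'$ of $Z\cap\Sigma$. By (2.5) there are nonzero points $x_k\in S\cap Z$ with $x_k\to0$ whose directions converge to a point of $V'$. Then $x_k/\|x_k\|\in A$ for large $k$, which is impossible. Thus $Z\subset T_0(S,0)$.

Now let $Z=T_0(S,0)$, and suppose that $u\in Z\cap\Sigma$ is not in $T(S\cap Z,0)$. Then $V\cap Z$ is $0$-detached from $S$ for some closed neighborhood $V$ of $u$ in $\Sigma$. The set $V\setminus Z$ is covered by countably many $0$-detached sets. Hence so is $V$, contrary to $u\in Z$.

For the last assertion, the ray through any $d\in F(S,0)$ satisfies (2.5). So does $\{0\}\cup\operatorname{cl}\operatorname{int}T(S,0)$: if $d\in\operatorname{int}T(S,0)$, $d_k\to d$ and $\tau_kd_k\in S$, then $\tau_kd_k\in\operatorname{int}T(S,0)$ for large $k$. □

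**Lemma 2.9.** *Let $P$ be a nonempty compact convex set and $N$ a convex cone containing $0$. If the support function of $P$ is nonnegative on $N^-$, then $0\in P+\operatorname{cl}N$.*

*Proof.* Otherwise some $d$ satisfies $\sup\{\langle x,d\rangle\mid x\in P+\operatorname{cl}N\}<0$, since this set is closed and convex. Then $d\in N^-$, and the support function of $P$ is negative at $d$. □

## 3. Strong KKT optimality conditions

Let $I=\{1,\dots,m\}$ and let $T$ be an arbitrary index set. We consider

$$\text{(P)}\qquad\min\ (f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad x\in\Omega:=\{x\in\mathbb R^n\mid g_t(x)\le0,\ t\in T\}.$$

Throughout, $\bar x\in\Omega$, and all $f_i$ and $g_t$ are tangentially convex at $\bar x$. We write $\bar x\in\mathrm{LWE(P)}$ if no feasible point near $\bar x$ strictly decreases all objectives. We write $\bar x\in\mathrm{LE(P)}$ if no feasible point near $\bar x$ strictly decreases one objective without increasing another.

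Let $T(\bar x)=\{t\mid g_t(\bar x)=0\}$. Let $\Lambda(\bar x)$ be the set of nonnegative families $(\lambda_t)_{t\in T}$ with finite support in $T(\bar x)$. Put

$$K=\operatorname{cone}\bigcup_{t\in T(\bar x)}\partial^Tg_t(\bar x),\qquad N_i=K+\operatorname{cone}\bigcup_{j\ne i}\partial^Tf_j(\bar x),\qquad N=K+\operatorname{cone}\bigcup_{j\in I}\partial^Tf_j(\bar x).$$

The linearized cone is $L=K^-$. The critical cone is

$$C=N^-=\{d\in L\mid f_j'(\bar x,d)\le0\ \ \forall j\in I\}.$$

The extended constraint sets are $Q^i=\{x\in\Omega\mid f_j(x)\le f_j(\bar x)\ \ \forall j\ne i\}$.

The *KKT conditions* hold if there are $\alpha\in\mathbb R^m_+\setminus\{0\}$ and $\lambda\in\Lambda(\bar x)$ with

$$0\in\sum_{i\in I}\alpha_i\partial^Tf_i(\bar x)+\sum_{t\in T}\lambda_t\partial^Tg_t(\bar x).\tag{3.1}$$

They are *strong* if all $\alpha_i>0$. Relation (3.1) implies

$$\sum_{i\in I}\alpha_if_i'(\bar x,d)+\sum_{t\in T}\lambda_tg_t'(\bar x,d)\ge0\qquad(d\in\mathbb R^n).\tag{3.2}$$

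Since the subdifferentials are convex, summation over $i$ shows that the strong KKT conditions hold whenever

$$0\in\partial^Tf_i(\bar x)+N\qquad\text{for all }i\in I.\tag{3.3}$$

### 3.1. Strong KKT optimality conditions for weakly efficient solutions

We use the following conditions.

- (EARC$_q$): $\{d\in L\mid f_i'(\bar x,d)<0\ \ \forall i\in I\}\subset T_q(\Omega,\bar x)$.
- (GCRC): for each $i\in I$ there is $u^i$ with $f_j'(\bar x,u^i)<0$ for all $j\neq i$ and $g_t'(\bar x,u^i)<0$ for all $t\in T(\bar x)$.

Condition (EARC$_\infty$) is the condition (EARC) of [19]. We state (GCRC), and (C1) below, in the form in which the proofs of [19] use them. In particular, the "$=\emptyset$" printed there in (GCRC) is read as "$\neq\emptyset$".

**Proposition 3.1.** *Let $\bar x\in\mathrm{LWE(P)}$ and let $K$ be closed.*

*(i) If all $f_i\in\mathcal F_q$ and (EARC$_q$) holds, then the KKT conditions hold. If (GCRC) also holds, they are strong.*

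*(ii) If all $f_i\in\mathcal F_0$, and (EARC) and (GCRC) hold, then the strong KKT conditions hold.*

*Proof.* (i) The function $\varphi=\max_i(f_i-f_i(\bar x))$ belongs to $\mathcal F_q$ and has a local minimum on $\Omega$ at $\bar x$. By Lemma 2.6, $\max_if_i'(\bar x,\cdot)\ge0$ on $T_q(\Omega,\bar x)$. By (EARC$_q$), the same inequality holds on $L$. Lemma 2.9 gives

$$0\in\operatorname{co}\bigcup_{i\in I}\partial^Tf_i(\bar x)+K,$$

which is (3.1). If (GCRC) holds and $\alpha_i=0$, the left side of (3.2) is negative at $u^i$. This is a contradiction.

(ii) We verify (EARC$_0$). By (GCRC), $\langle v,u^1\rangle<0$ for every $v\in K\setminus\{0\}$. Since $K\cap\Sigma$ is compact, $u^1\in\operatorname{int}L$. Hence $L=\operatorname{cl}\operatorname{int}L$.

The set $O=\{d\mid f_i'(\bar x,d)<0\ \ \forall i\in I\}$ is open. By (EARC), the open set $O\cap\operatorname{int}L$ lies in $T(\Omega,\bar x)$. Lemma 2.8 now yields

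$$O\cap L\subset\operatorname{cl}(O\cap\operatorname{int}L)\subset\operatorname{cl}\operatorname{int}T(\Omega,\bar x)\subset T_0(\Omega,\bar x).$$

Apply (i) with $q=0$. □

Part (ii) is the strong KKT assertion of [19, Prop. 3.4] with $\mathcal F_\infty$ enlarged to $\mathcal F_0$. The next example shows that it covers problems without any feasible ray, and that lower semicontinuity cannot be omitted.

**Example 3.2.** Let $(u_k)$ be a dense sequence of distinct points of $\Sigma\cap\mathbb R^2_+$, and put $S=\{0\}\cup\{u_k/k\mid k\ge1\}$. Take $\bar x=0$, $T=\{1,2\}\cup(\mathbb R^2\setminus S)$ and

$$g_1(x)=-x_1,\qquad g_2(x)=-x_2,\qquad g_t(x)=\tfrac14\operatorname{dist}(t,S)^2-\|x-t\|^2\quad(t\in\mathbb R^2\setminus S).$$

Then $\Omega=S$, $T(\bar x)=\{1,2\}$, $K=-\mathbb R^2_+$ and $L=T(\Omega,0)=\mathbb R^2_+$, whereas $F(\Omega,0)=\{0\}$.

Let $f_1,f_2\in\mathcal F_0$ be any functions with $f_i'(0,(1,1))<0$. Then (EARC) and (GCRC) hold, and (3.2) fails for $d=(1,1)$. Proposition 3.1(ii) shows that $0\notin\mathrm{LWE(P)}$. Proposition 3.5 of [19] does not apply, because it needs $(1,1)\in\operatorname{cl}F(\Omega,0)$. Proposition 3.4 of [19] applies only if $f_1,f_2\in\mathcal F_\infty$.

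On the other hand, let $f_1=f_2$ equal $0$ on $S$ and $-x_1-x_2$ elsewhere. This function is upper semicontinuous and has Gâteaux gradient $(-1,-1)$ at $0$. The origin is efficient, and (EARC) and (GCRC) hold, but the KKT conditions fail.

### 3.2. Strong KKT optimality conditions for efficient solutions

The objectives may now belong to different classes, say $f_i\in\mathcal F_{q_i}$. Put $\Theta_i=\operatorname{cl}\operatorname{co}T_{q_i}(Q^i,\bar x)$ if $f_i'(\bar x,\cdot)$ is linear, and $\Theta_i=T_{q_i}(Q^i,\bar x)$ otherwise. Our regularity condition is

$$(\mathrm{GARC}_{\mathbf q}):\qquad C\subset\bigcap_{i\in I}\Theta_i .$$

The two side conditions are those of [19].

- (C1): if $d\ne0$ and $f_i'(\bar x,d)\le0$ for all $i$, then $f_i'(\bar x,d)<0$ for some $i$.
- (C2): the sets $D_i=\partial^Tf_i(\bar x)+N_i$, $i\in I$, are closed.

**Proposition 3.3.** *Let $\bar x\in\mathrm{LE(P)}$, let $f_i\in\mathcal F_{q_i}$ for $i\in I$, and let $(\mathrm{GARC}_{\mathbf q})$ hold. Then $0\in\operatorname{cl}D_i$ for all $i$. If (C1) or (C2) holds, then the strong KKT conditions hold.*

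*Proof.* By efficiency, $\bar x$ is a local minimizer of $f_i$ on $Q^i$. Lemma 2.6 gives $f_i'(\bar x,\cdot)\ge0$ on $T_{q_i}(Q^i,\bar x)$, hence on $\Theta_i$, and hence on $C$.

A vector $d\in N_i^-$ with $f_i'(\bar x,d)<0$ would lie in $C$. Therefore $f_i'(\bar x,\cdot)\ge0$ on $N_i^-$. By Lemma 2.9,

$$0\in\partial^Tf_i(\bar x)+\operatorname{cl}N_i\subset\operatorname{cl}D_i .$$

Under (C2) this gives (3.3). Under (C1) we get $C=\{0\}$, because all $f_i'(\bar x,\cdot)$ vanish on $C$. The convex cone $N$ is then dense, so $N=\mathbb R^n$, and (3.3) holds again. □

With all $q_i=\infty$, this contains [19, Prop. 3.10]. For $q_i<\infty$, the hypothesis on $f_i$ is weaker and the cone is in general smaller. Example 4.3 shows that, in contrast with Proposition 3.1(ii), the contingent cone cannot be kept for any finite $q$.

### 3.3. Strong KKT optimality conditions for properly efficient solutions

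Following [4], $\bar x\in\mathrm{LE(P)}$ is *locally properly efficient* if there is $M>0$ with the following property. Whenever $x\in\Omega$ is near $\bar x$ and $f_i(x)<f_i(\bar x)$, some $j$ satisfies $f_i(\bar x)-f_i(x)\le M(f_j(x)-f_j(\bar x))$.

**Proposition 3.4.** *Let $\bar x$ be locally properly efficient, let all $f_i\in\mathcal F_q$, and let $K$ be closed. If $L\subset T_q(\Omega,\bar x)$, then the strong KKT conditions hold.*

*Proof.* Assume that all $f_j(\bar x)=0$. For each $i$, the function $f_i+M\max\{0,f_1,\dots,f_m\}$ belongs to $\mathcal F_q$ and is nonnegative on $\Omega$ near $\bar x$. Lemmas 2.6 and 2.9 give

$$0\in\partial^Tf_i(\bar x)+M\operatorname{co}\Big(\{0\}\cup\bigcup_{j\in I}\partial^Tf_j(\bar x)\Big)+K,$$

which implies (3.3). □

## 4. Regularity conditions

We first give conditions that can be checked without computing detached sets.

**Proposition 4.1.** *Let $\bar x\in S$, and let $Z$ be a closed convex cone with span $E$ of dimension $\ell$.*

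*(i) If $Z\subset T(S\cap(\bar x+E),\bar x)$, then $Z\subset T_0(S,\bar x)$.*

*(ii) Let $s>1$, and suppose that $\operatorname{dist}(\bar x+\tau d,S)=O(\tau^s)$ as $\tau\downarrow0$ for each $d\in Z$, not necessarily uniformly in $d$. Then $Z\subset T_q(S,\bar x)$ whenever*

$$q>n\qquad\text{and}\qquad q\ge q^*:=n-\ell+\frac n{s-1}.$$

*Proof.* Take $\bar x=0$ and $\ell\ge1$.

(i) If $d\in\operatorname{ri}Z$, $d_k\to d$ and $\tau_kd_k\in S\cap E$, then $d_k\in Z$ for large $k$. Thus $\operatorname{ri}Z\subset T(S\cap Z,0)$. Taking closures gives (2.5), and Lemma 2.8 applies.

(ii) The case $q=\infty$ is clear, so let $q<\infty$. It suffices to treat $u_0\in\Sigma\cap\operatorname{ri}Z$. Suppose that an open neighborhood $V$ of $u_0$ is covered by $q$-detached sets $A_1,A_2,\dots$. The closed sets

$$B_\kappa=\{u\in\Sigma\mid\operatorname{dist}(\tau u,S)\le\kappa\tau^s\ \ \forall\tau\in(0,1/\kappa]\},\qquad\kappa=1,2,\dots,$$

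cover $Z\cap\Sigma$. Apply Baire's theorem in $V\cap\operatorname{ri}Z$, which is open in $\Sigma\cap E$. It shows that some $A_k\cap B_\kappa$ contains a nonempty open subset $V'$ of $\Sigma\cap E$.

Let $r$ be small and put $h=\kappa(2r)^s$, so that $h/r\to0$ as $r\downarrow0$. The set $[1,2]V'$ contains a ball of $E$. Hence $[r,2r]V'$ contains at least $c_1(r/h)^\ell$ points at mutual distance at least $4h$. Here and below, $c_1,c_2,c_3>0$ do not depend on $r$.

The open balls of $\mathbb R^n$ of radius $2h$ centered at these points are disjoint. Each of them meets $S$, because $V'\subset B_\kappa$. A function $v$ admissible for $(A_k,r)$ equals $1$ at each center and $0$ on $S$. By (2.1), each ball contributes at least $c_2h^{n-q}$ to $\int\|\nabla v\|^q$. Therefore

$$r^qc_q(A_k,r)\ge c_1c_2\,r^{q+\ell}h^{n-q-\ell}=c_3\,r^{\,n-(s-1)(q-n+\ell)}.$$

The last exponent is nonpositive because $q\ge q^*$. So the terms of (2.2) do not tend to zero, and $A_k$ is not $q$-detached. This contradiction completes the proof. □

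Applying Proposition 4.1(ii) with $Z=C$ and $S=Q^i$, and then Proposition 3.3, gives the following explicit result.

**Proposition 4.2.** *Let $\bar x\in\mathrm{LE(P)}$, let (C1) or (C2) hold, and put $\ell=\dim C$. Suppose that for some $s>1$,*

$$\operatorname{dist}(\bar x+\tau d,Q^i)=O(\tau^s)\qquad\text{for each }d\in C\text{ and each }i\in I.\tag{4.1}$$

*If all $f_i\in\mathcal F_q$ with $q>n$ and $q\ge n-\ell+n/(s-1)$, then the strong KKT conditions hold. For $s=2$ and $\ell<n$, the requirement on $q$ is $q\ge2n-\ell$.*

The bound $q^*$ cannot be lowered.

**Example 4.3.** Fix $s>1$ and $1\le\ell<n$. Write $x=(y,z)\in\mathbb R^\ell\times\mathbb R^{n-\ell}$, and fix a unit vector $e\in\mathbb R^{n-\ell}$. Define $b(0,z)=0$ and

$$b(y,z)=y_1\max\Big\{0,\ 1-2\Big\|\frac z{\|y\|^s}-e\Big\|\Big\}\qquad(y\ne0).$$

The function $b$ is continuous, and it is locally Lipschitz away from $0$. It vanishes outside the set

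$$H=\big\{(y,z)\ \big|\ \tfrac12\|y\|^s\le\|z\|\le\tfrac32\|y\|^s\big\}.$$

Every ray from $0$ avoids $H\setminus\{0\}$ near $0$, so $b'(0,\cdot)=0$. Almost everywhere on $H$ we have $\|\nabla b\|\le1+3s+2\|y\|^{1-s}$. Moreover,

$$\int_{H\cap\{\|y\|<1\}}\|y\|^{(1-s)q}=c\int_0^1r^{(1-s)q+s(n-\ell)+\ell-1}\,dr,$$

which is finite exactly when $q<q^*$. Since $n\ge2$, almost every line parallel to a coordinate axis misses $0$. Hence $b\in W^{1,q}$ near $0$ for all $q\in(1,q^*)$.

Let $T$ be the closed unit ball of $\mathbb R^{n-\ell}$, let $\bar x=0$, and put

$$g_t(x)=\langle t,\ z-\|y\|^se\rangle,\qquad f_1=\dots=f_m=b-y_1 .$$

Then $\Omega=\{z=\|y\|^se\}$, and the objectives vanish on $\Omega$. So $0$ is properly efficient and $Q^i=\Omega$. We have

$$K=\{0\}\times\mathbb R^{n-\ell},\qquad C=\{(y,0)\mid y_1\ge0\}.$$

Thus $\dim C=\ell$, and (4.1) holds. In particular, $C\subset T(Q^i,0)$. The sets $D_i$ are polyhedral, so (C2) holds, and $f_i\in\mathcal F_q$ for every $q<q^*$. Nevertheless, (3.2) fails for $d=(1,0,\dots,0)$, so there are no KKT multipliers.

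As $s\downarrow1$, we have $q^*\to\infty$. Hence (A1) in [19, Prop. 3.10] cannot simply be replaced by $f_i\in\mathcal F_q$ for any finite $q$.

The next problem is covered by Proposition 4.2 but by none of the strong KKT results of [19].

**Example 4.4.** Let $b(x_1,x_2)$ be the function of Example 4.3 with $n=2$, $\ell=1$, $e=1$ and $s=4/3$. It is locally of class $W^{1,q}$ for $q<7$. On $\mathbb R^3$, take $\bar x=0$, $T=[0,1]$ and

$$f_1(x)=x_1+x_3+b(x_1,x_2),\qquad f_2=\max\{-f_1,-2f_1\},$$
$$g_t(x)=t(x_1^2-x_2)+(1-t)(x_2-|x_1|^{4/3}).$$

Then $f_1,f_2\in\mathcal F_5$ and $\Omega=\{x_1^2\le x_2\le|x_1|^{4/3}\}$. The origin is efficient, because $f_2$ is a strictly decreasing function of $f_1$.

Here $K=\mathbb R(0,1,0)$ and $C=\mathbb R(1,0,-1)$. The sets $D_i$ are polyhedral. For small $|\tau|$, the points $(\tau,\tau^2,-\tau)$ lie in $Q^1\cap Q^2$, so (4.1) holds with $s=2$. Since $2n-\ell=5$, Proposition 4.2 applies. Indeed, $\alpha=(1,1)$ and $\lambda=0$ satisfy (3.1).

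On the feasible curve $(\tau,\tau^{4/3},0)$, $0<\tau\le1$, we have $f_1=2\tau$, while $f_1'(0,(1,0,0))=1$. So $f_1$ is neither Hadamard directionally differentiable nor locally Lipschitz at $0$. Also, $f_2'(0,\cdot)$ is not linear, and (GCRC) fails because $g_{1/2}'(0,\cdot)=0$. Thus the hypotheses for positive multipliers in Propositions 3.4, 3.5, 3.10 and 3.14 of [19] all fail.

We finally show that the cones $T_q$ give the weakest regularity conditions.

**Proposition 4.5.** *Fix $q\in\{0\}\cup(1,\infty]$, the number $m$, the constraints and the point $\bar x\in\Omega$.*

*(i) If $K$ is closed, the following are equivalent.*

- *(a) $L\subset T_q(\Omega,\bar x)$.*
- *(b) The KKT conditions hold for all $f_1,\dots,f_m\in\mathcal F_q$ with $\bar x\in\mathrm{LWE(P)}$.*
- *(c) The strong KKT conditions hold for all $f_1,\dots,f_m\in\mathcal F_q$ for which $\bar x$ is locally properly efficient.*

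*(ii) Fix also $i\in I$ and the objectives $f_j$, $j\ne i$. If $N_i$ is closed, the following are equivalent.*

- *(a) $N_i^-\subset T_q(Q^i,\bar x)$.*
- *(b) The KKT conditions hold with $\alpha_i>0$ for every $f_i\in\mathcal F_q$ with $\bar x\in\mathrm{LE(P)}$.*

*Suppose in addition that $m\ge2$, that $f_j\in\mathcal F_q$ for $j\neq i$, and that $\bar x$ is locally efficient for the problem with $f_i$ deleted. Then these statements are also equivalent to the following one.*

- *(c) The strong KKT conditions hold for every $f_i\in\mathcal F_q$ with $\bar x\in\mathrm{LE(P)}$.*

*Proof.* (i) By Propositions 3.1 and 3.4, (a) implies (b) and (c). Suppose that a unit vector $u\in L$ is not in $T_q(\Omega,\bar x)$. Take $\varphi$ as in (2.4) with $S=\Omega$, and put $f_1=\dots=f_m=\varphi$. Then $\bar x$ is properly efficient, and hence weakly efficient. But (3.2) fails at $u$ for every choice of multipliers. So (b) and (c) fail.

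(ii) Assume (a), and let $\bar x\in\mathrm{LE(P)}$. Then $\bar x$ is a local minimizer of $f_i$ on $Q^i$. Lemmas 2.6 and 2.9 give $0\in\partial^Tf_i(\bar x)+N_i$, which proves (b).

Under the additional hypothesis, each $f_j$ with $j\ne i$ is constant on $Q^i$ near $\bar x$. The same lemmas give $0\in\partial^Tf_j(\bar x)+N_i$. Thus (3.3) holds, which proves (c). Clearly (c) implies (b).

Suppose that a unit vector $u\in N_i^-$ is not in $T_q(Q^i,\bar x)$. Let $f_i$ be the function in (2.4) with $S=Q^i$. Since $\bar x$ is its strict minimizer on $Q^i$, the point $\bar x$ is efficient. If $\alpha_i>0$, the left side of (3.2) is negative at $u$. So (b) fails. □

Since $C=\{d\in N_i^-\mid f_i'(\bar x,d)\le0\}$, condition (ii)(a) says exactly that $C\subset T_q(Q^i,\bar x)$ for every choice of $f_i$. When $q=0$ and $\Omega$, respectively $Q^i$, is closed, Lemma 2.7 shows that (a) is already necessary for continuous objectives.

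**Remark 4.6.** Let $\Omega$ be defined by $k$ equations of class $C^2$ with linearly independent gradients at $\bar x$, where $1\le k<n$ and each equation is written as two inequalities. Then $L$ is the tangent space, and $\operatorname{dist}(\bar x+\tau d,\Omega)=O(\tau^2)$ for $d\in L$. By Propositions 3.4 and 4.1, the strong KKT conditions hold at a locally properly efficient $\bar x$ for objectives in $\mathcal F_q$ with $q\ge n+k$. Example 4.3 with $s=2$ and $\ell=n-k$ shows that they can fail for every $q<n+k$.

**Remark 4.7.** The necessity in Proposition 4.5 refers to a whole class of objectives. A single problem may have positive multipliers although $(\mathrm{GARC}_{\mathbf q})$ fails. We have not weakened the side conditions (C1) and (C2). For $1<s\le2$ and $1\le\ell<n$ we have $q^*>n$, so $q^*$ is the exact threshold in Proposition 4.2. For larger $s$, the range $q^*\le q\le n$ may be nonempty, and there we have only the capacity criterion (2.2).
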